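# Which Iterated Belief Changes Keep a Belief Base Small?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grounded priority graphs are prioritised belief bases that can represent any change of a plausibility order. We determine when they can do so in polynomial size. We consider operators on total preorders that depend only on which plausibility levels meet the input and which meet its negation. We measure graphs with shared subformulas and without their grounding, which never changes. Such an operator keeps graphs polynomial if and only if it acts uniformly on polylogarithmically many intervals of levels, and it then keeps them polynomial over whole sequences of changes. If the operator is definable in monadic second-order logic, the number of intervals is either bounded or linear, and it is decidable which. In the linear case, polynomial size fails even with trivial grounding, unless NP ⊆ P/poly. Finally, inference from a prioritised base after a sequence of lexicographic contractions, or of one-improvements, is PSPACE-complete.

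## 1 Introduction

Iterated Belief Change describes how an agent reorders her possible worlds as information arrives [6]. Dynamic Preference Logic (DPL) brings these reorderings into a modal language [2,7]. Since there are exponentially many worlds, however, a real agent cannot store the order itself. She must store a belief base and carry out each change on it.

Priority graphs [1,13] are the belief bases associated with DPL. Souza et al. [19] showed that their transformations cannot capture some familiar operators. Souza and Moreira [18] addressed this by *grounding* a graph with a formula that specifies the possible worlds, and they remarked that contraction would be much harder to treat than revision. With grounding, every operator has some representation, because one can list the resulting order world by world. The question that remains is which operators can be represented without giving up the economy of a base.

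Positive answers are known for particular operators. Rott [17] describes twenty-seven operators as manipulations of prioritised bases. Liberatore [10] reduces ten operators to lexicographic revision and places inference from their sequences in $\Delta_2^p$, extending [9]. He also shows that lexicographic bases are the most succinct of four common representations [11], and studies the cost of comparing two worlds [12]. Schwind et al. [16] study inference for revision and improvement on stratified bases. On the negative side, Cadoli et al. [4] prove conditional lower bounds on the size of the revised belief set for specific operators. To our knowledge, no criterion is known that separates the operators that keep prioritised bases small from those that do not.

In this work, we give such a criterion for *invariant* operators on total preorders, those that see only which levels meet the input and which meet its negation. We assume no rationality postulates. The *block number* $\beta_\star(N)$ counts the intervals into which $N$ levels must be cut for the operator $\star$ to act uniformly on them. Measuring graphs with shared subformulas and without their grounding, we prove the following.

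1. An invariant operator keeps graphs polynomial exactly when its block number is polylogarithmic. One step and arbitrarily many steps give the same class of operators (Theorem 12). No complexity assumption is needed.
2. For invariant operators definable in monadic second-order logic, the block number is bounded or linear, and one can decide which. Unless NP ⊆ P/poly, only the bounded ones keep graphs polynomial, even when all valuations are possible (Theorem 15).
3. Lexicographic contraction [14] and one-improvement [8] have linear block number. For either of them alone, inference from a prioritised base after a sequence of changes is PSPACE-complete. When all valuations are possible, such sequences have polynomial graphs if and only if PSPACE ⊆ P/poly (Theorem 16).

Section 2 introduces the operators, and Section 3 introduces priority graphs and their size. Section 4 proves the three results and shows that, without totality, Natural Revision already needs exponential graphs. Section 5 discusses the limits of the results.

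## 2 Iterated Belief Change on Total Preorders

Let $P$ be a finite set of propositional symbols, which we allow to vary. A *model* is a pair $M=\langle W,\le\rangle$, where $\emptyset\ne W\subseteq 2^P$ and $\le$ is a preorder. Lower worlds are more plausible, and the agent believes what holds in all minimal worlds. Until Section 4.4, all models are total.

The equivalence classes of $\le$ are its *levels*. The *rank* of a world is the number of levels below it. Given an input formula $\varphi$, the *colour* of a world is $1$ if it satisfies $\varphi$ and $0$ otherwise. A *dynamic operator* $\star$ maps $M$ and $\varphi$ to a model $M_{\star\varphi}$ with the same worlds.

**Definition 1.** Let $L_1<\dots<L_N$ be the levels of $M$. The *profile* of $(M,\varphi)$ is the word $u=u_1\cdots u_N$, where $u_i\subseteq\{0,1\}$ is the set of colours occurring in $L_i$. A *cell* of $u$ is a pair $(i,a)$ with $a\in u_i$. It has *position* $i$ and stands for the worlds of colour $a$ in $L_i$.

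An operator is *invariant* if, for every profile $u$, there is a total preorder $\sqsubseteq_u$ on its cells such that, whenever $(M,\varphi)$ has profile $u$, the model $M_{\star\varphi}$ orders worlds as $\sqsubseteq_u$ orders their cells.

The usual qualitative operators are invariant. Lexicographic revision orders worlds first by colour, preferring $1$, and then by rank. Natural Revision moves the first cell of colour $1$ below all others. Restrained revision, natural and moderate contraction, and the severe operators are further examples [14,17]. Two operators will be of particular interest.

**Definition 2** [8,14]**.** *One-improvement* orders worlds by their rank minus their colour. *Lexicographic contraction* gives each world, as its new rank, the number of levels below it that contain a world of its own colour.

## 3 Priority Graphs and Their Size

We now turn to the syntactic representation of models.

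**Definition 3** [13,18]**.** A *grounded priority graph* is a triple $G=\langle\gamma,\Phi,\prec\rangle$, where $\gamma$ is a consistent formula, $\Phi$ is a finite set of formulas called *nodes*, and $\prec$ is a strict partial order on $\Phi$. It *induces* the model whose worlds are the valuations satisfying $\gamma$ and in which $w\le w'$ iff, for every node $\xi$ true at $w'$ and false at $w$, some node $\xi'\prec\xi$ is true at $w$ and false at $w'$.

We say simply *graph*, and we say *chain* if $\prec$ is linear. In a chain $\xi_1\prec\dots\prec\xi_m$, the *code* of a world is the binary number whose $j$-th digit is $0$ iff the world satisfies $\xi_j$. The chain orders worlds by their codes. Conversely, formulas for the binary digits of a numerical key give, once negated, a chain that orders worlds by that key. Repeated nodes can be dropped.

A chain grounded by $\top$ is just a history of lexicographic revisions of the flat order. The following standard observation (cf. [1]) shows that chains suffice for total models.

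**Fact 4.** If a graph induces a total model, every linear extension of it induces the same model.

*Proof.* Worlds that agree on all nodes are tied in both models. Otherwise, by totality, we may assume $w\le w'$ in the graph. The first node of the extension on which they disagree is $\prec$-minimal among such nodes, so it is true at $w$. Hence $w<w'$ in both models. ∎

The *size* $|\varphi|$ of a formula is its number of distinct subformulas, so formulas are stored as circuits. The size $|G|$ of a graph is $|P|$ plus the number of distinct subformulas of its nodes. We do not count the grounding, since no change alters it. Over fixed symbols and grounding, there are $2^{O(s\log s)}$ chains and $2^{O(s^2)}$ graphs of size at most $s$.

**Definition 5.** An operator $\star$ is *iteratively compact* if there is a polynomial $p$ such that, for every graph $G$ inducing a total model $M$ and all inputs $\varphi_1,\dots,\varphi_T$, the model $M_{\star\varphi_1\cdots\star\varphi_T}$ is induced by a graph of size at most $p(|G|+\sum_\tau|\varphi_\tau|)$. It is *compact* if this holds for $T=1$. We add *over $\top$* when only graphs grounded by $\top$ are considered.

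For results over $\top$, it is convenient to order abstract *items* in place of valuations.

**Fact 6.** Suppose we are given a circuit recognising a set of bit strings, called items, one particular item, and circuits computing a numerical key and several colourings of the items. In polynomial time one can construct a chain grounded by $\top$, and a formula for each colouring, such that:

- every valuation stands for an item, and from each item one can compute in polynomial time a valuation standing for it;
- the chain orders valuations by the keys of their items, and the formulas give them the colours of their items.

*Proof.* Take a symbol for each input and each gate of the circuits. Let $\mathit{ok}$ say that every gate has the right value and that the input is an item. A valuation satisfying $\mathit{ok}$ stands for its input, and any other valuation stands for the particular item. A digit or colour computed at gate $g$ is expressed by $\mathit{ok}\wedge g$ or by $\neg\mathit{ok}\vee g$, according to its value on the particular item. ∎

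These formulas have polynomial length even without sharing. Items and valuations have the same profiles, so any sequence of invariant changes can be calculated on the items.

## 4 Iterated Belief Change on Small Graphs

Fix an invariant operator $\star$. For cells $c,d$ of a profile $u$, the *value* $[c,d]$ is $-1$, $0$ or $1$ according as $c$ is strictly below, tied with, or strictly above $d$ in $\sqsubseteq_u$. The *type* of the pair $((i,a),(j,b))$ is $(a,b,\operatorname{sgn}(i-j))$.

**Definition 7.** A partition of the positions of $u$ into intervals, called *blocks*, is *uniform* if $[c,d]$ depends only on the type of $(c,d)$, the block of $c$ and the block of $d$. Let $\mathrm{bl}(u)$ be the least number of blocks in a uniform partition. The *block number* of $\star$ is
$$\beta_\star(N)=\max_{|u|\le N}\mathrm{bl}(u).$$

The block number measures a departure from Independence of Irrelevant Alternatives, a principle studied for revision by Chandler and Booth [5]. If $\star$ is induced by a transformation of *ungrounded* graphs in the sense of [19], then $\beta_\star=1$. Indeed, an ungrounded graph that induces a model also induces its submodels, so two worlds compare after the change as they would if they were the only worlds.

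### 4.1 Characterising compact operators

We first show that few blocks give a small graph. The main point is that transitivity leaves very few ways of ordering a block.

**Proposition 8.** The cells of $u$ can be partitioned into at most $8\,\mathrm{bl}(u)$ *pieces* such that:

1. each piece consists of the cells with position in some interval and colour in some set;
2. each piece is ordered lexicographically by $(i,a)\mapsto(si,ta)$, for some $s,t\in\{-1,0,1\}$;
3. every cell outside a piece compares in the same way with all cells of that piece.

*Proof.* We split each block $I$ of a uniform partition into at most eight pieces. A single cell satisfies 1–3. By uniformity, so do the cells of a subinterval of $I$ in which only one colour occurs. We may therefore assume that both colours occur in $I$.

Let $p$ be the least position such that both colours occur in $I$ at or before $p$. Let $q$ be the greatest position such that both occur in $I$ at or after $q$. The part of $I$ before $p$ has at most one colour, and so does the part after $\max(p,q)$. These two parts and the individual cells at $p$ and $\max(p,q)$ give at most six pieces. It remains to cover $J=\{i:p<i<q\}$ with two pieces, and we may assume that both colours occur in $J$.

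For each colour $a$, choose cells $l_a,m_a,r_a$ of that colour in $I$, lying respectively before, in and after $J$. Let $\sigma_{ab}$ be the common value of $[(i,a),(j,b)]$ for $i<j$ in $I$.

*Case 1: $\sigma_{01}+\sigma_{10}=0$.* Then $[(i,0),(j,1)]=\sigma_{01}$ for all such cells of $I$ with $i\ne j$. This also holds for $i=j\in J$, because $(i,0)$ lies weakly between $l_0$ and $r_0$ in $\sqsubseteq_u$, and both have value $\sigma_{01}$ against $(i,1)$. Hence the two colour classes of $J$ are pieces.

*Case 2: $\sigma_{01}+\sigma_{10}$ has sign $\sigma\ne0$.* Transitivity along $l_0,m_1,r_0$ gives $\sigma_{00}=\sigma$, and along $l_1,m_0,r_1$ it gives $\sigma_{11}=\sigma$. If $\sigma_{01}=0$, then $m_1$ and $r_1$ are both tied with $l_0$, contradicting $\sigma_{11}\neq0$. Symmetrically, $\sigma_{10}\ne0$. Thus all four values equal $\sigma$.

The cells of $I$ are therefore ordered by $-\sigma i$, and uniformity gives a single rule for comparing the two colours at one position. So the cells of $J$ satisfy 1 and 2, and they satisfy 3 with respect to the other cells of $I$. A cell outside $I$ compares equally with $l_0$ and $r_0$. It thus compares equally with all cells of $J$, which lie strictly between these two. Hence $J$ gives one piece. ∎

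**Proposition 9.** Let $G$ be a chain with $m$ nodes inducing $M$, let $u$ be the profile of $(M,\varphi)$, and put $k=\mathrm{bl}(u)$. Then $M_{\star\varphi}$ is induced by a chain with at most $m+\log_2k+5$ nodes and of size $|G|+|\varphi|+O(k(m+1))$.

*Proof.* By property 3, all comparisons between two distinct pieces have the same value. Choose a representative cell of each piece, and let $h$ be its rank among the representatives. If two pieces have the same $h$, then all their cells are tied, and we take $s=t=0$ for them.

Give each world a key with three fields, determined by its piece:

- the number $h$, written with $\lceil\log_2 8k\rceil$ digits;
- its code, the bitwise complement of its code, or zero, according as $s=1,-1,0$;
- its colour, the opposite colour, or zero, according as $t=1,-1,0$.

By Proposition 8, these keys order the worlds as $M_{\star\varphi}$ does. Membership in a piece is a colour test together with two comparisons of the code with constants, so it needs $O(m+1)$ new subformulas. The digits of the key need $O(k\log 2k+m)$ more. Since $k\le|u|\le2^m$, the bound follows. ∎

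For the converse, we locate the obstacles to uniformity. A *conflict* consists of two pairs of cells with the same type and different values. For $i<i'$, an *elementary conflict with span $[i,i']$* is a conflict of one of two forms:

- $((i,a),d)$ and $((i',a),d)$, where the *pivot* $d$ has its position outside $[i,i']$;
- $((i,0),(i,1))$ and $((i',0),(i',1))$, with no pivot.

**Proposition 10.** A partition into intervals is uniform iff no block contains the span of an elementary conflict. Moreover, $u$ has at least $(\mathrm{bl}(u)-1)/2$ elementary conflicts with pairwise disjoint spans.

*Proof.* A span inside a block clearly violates uniformity. Conversely, suppose that no block contains a span. Let $(c,d)$ and $(c',d')$ have the same type, with $c,c'$ in one block and $d,d'$ in one block.

If $c$ and $d$ share a position, then either $c=d$ and both values are $0$, or different values would give an elementary conflict of the second form. Otherwise we may assume, by symmetry, that $c$ is before $d$ and that $c$ is not after $c'$. Then $c$ is before both $d$ and $d'$, and $d'$ is after both $c$ and $c'$. The absence of conflicts of the first form gives $[c,d]=[c,d']=[c',d']$.

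For the second claim, choose a span $[i_1,i_1']$ with least right end. While possible, choose $[i_{j+1},i'_{j+1}]$ with least right end subject to $i_{j+1}\ge i'_j$. Cutting just before each $i'_j$ leaves no span inside a block, so at least $\mathrm{bl}(u)-1$ spans were chosen. Those with odd index are pairwise disjoint. ∎

Each of these conflicts can be used to store one bit. We slide its span along the codes of a fixed chain. The operator cannot see the displacement, but a graph for the result must record it.

**Proposition 11.** Let $u$ have length $N\le2^{n-1}$. There is a grounding of the chain $p_1\prec\dots\prec p_n$, over the symbols $p_1,\dots,p_n,q$, such that every graph for the result of changing by $q$ has size $s$ with $s\log s=\Omega(\mathrm{bl}(u))$.

*Proof.* Take the conflicts of Proposition 10, and draw an arrow from each to the one, if any, whose span contains its pivot. There are no loops, and out-degrees are at most one. Every subgraph thus has a vertex of degree at most two, so the vertices can be split into three independent sets. We obtain $r\ge(\mathrm{bl}(u)-1)/6$ conflicts with disjoint spans $[i_1,i_1'],\dots,[i_r,i_r']$, listed from left to right, none of which contains any of their pivots.

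Put $\delta_j=i'_j-i_j$. For $z\in\{0,1\}^r$, define
$$e_z(i)=i+\sum_{j:\ i'_j<i}\delta_j+\sum_{j:\ i_j\le i\le i'_j}z_j\delta_j .$$
This map is strictly increasing, and its values are below $2N$. Identify a valuation with its code and its colour under $q$. Ground the chain so that its worlds are
$$W_z=\{(e_z(i),a):(i,a)\text{ is a cell of }u\}.$$
For every $z$, the profile is $u$.

The code $x_j=i'_j+\sum_{l<j}\delta_l$ equals $e_z(i'_j)$ if $z_j=0$, and equals $e_z(i_j)$ if $z_j=1$. The image of a pivot does not depend on $z$. For the $j$-th conflict, consider the world $(x_j,a)$ and the image of the pivot or, if there is no pivot, the worlds $(x_j,0)$ and $(x_j,1)$. These two worlds belong to every $W_z$, and their comparison after the change determines $z_j$.

Consequently, no list of nodes serves two different values of $z$. By Fact 4, if size $s$ suffices for every $z$, then $2^r\le2^{O(s\log s)}$. ∎

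We can now state the characterisation.

**Theorem 12.** For an invariant operator $\star$ on total preorders, the following are equivalent:

1. $\star$ is compact;
2. $\beta_\star(N)$ is bounded by a polynomial in $\log N$;
3. $\star$ is iteratively compact.

If $\beta_\star(N)=\Omega(N)$, then a single change of a grounded chain of size $O(n)$ by a propositional symbol can require size $\Omega(2^n/n)$.

*Proof.* Statement 3 trivially implies 1. For $|u|\le N$, Proposition 11 applies with a chain of size $O(\log N)$, so 1 implies 2. Taking $N=2^{n-1}$ gives the last claim.

Assume 2, and let $n=|P|$. Every profile has length at most $2^n$, and hence has a uniform partition with $n^{O(1)}$ blocks. Start from a chain with $m$ nodes, by Fact 4, and apply Proposition 9 at each step. After $\tau$ steps there are at most $m+\tau(n+5)$ nodes. Each step therefore *adds* to the size at most $|\varphi_\tau|$ and a fixed polynomial in $n$, $m$ and $T$. This proves 3. ∎

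The criterion is easy to apply. Lexicographic revision needs one block. For natural, restrained and severe revision, and for natural and moderate contraction, it suffices to isolate the first position of each colour, which gives at most four blocks.

In contrast, consider the profile $(\{0\}\{1\})^k$. One-improvement and lexicographic contraction both merge positions $2j-1$ and $2j$, and keep these pairs in their original order. Each interval $[2j,2j+2]$ is then a span, with pivot at $2j-1$, so $\beta_\star(2k)\ge k$. Any encoding of these operators by graph transformations, such as that of [20] for lexicographic contraction, must therefore be exponential if it is to work for all groundings.

The STQ-lex contraction of Booth and Chandler [3] performs the same merging on $(\{1\}\{0\})^k$. Thus their extension of the Harper Identity turns lexicographic revision, which is compact, into a contraction that is not.

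### 4.2 A dichotomy for definable operators

The groundings in Proposition 11 may be long formulas. We now show that, for operators with a logical definition, the obstacle does not come from the grounding.

**Definition 13.** An invariant operator is *definable* if a single formula $\theta(w,w')$ of monadic second-order logic (MSO) defines the order of $M_{\star\varphi}$ in every structure $\langle W,\le,[\![\varphi]\!]\rangle$.

This includes every invariant operator given by a program of propositional dynamic logic over $\le$, $<$, the universal relation and tests built from $\varphi$, which is the usual way to specify operators in DPL [2,7]. One-improvement is definable even in first-order logic.

Evaluate $\theta$ on models with one world per cell, and represent a set of cells by two sets of positions. This turns $\theta$ into an MSO formula on profiles with two marked cells. The Büchi–Elgot–Trakhtenbrot theorem states that MSO-definable sets of finite words are effectively regular (see [21]). We can therefore compute a finite monoid $S$ and a homomorphism $\eta$, from words with optional marks to $S$, such that $[c,d]$ is determined by the image of $u$ with $c$ and $d$ marked.

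A *pump* is a triple of profiles $(x,y,z)$ such that $\eta(xy)=\eta(x)$, $\eta(yz)=\eta(z)$, and $xyz$ has a conflict whose cells all lie in $y$. By Ramsey's theorem, we can compute a number $R$ such that every labelling of the pairs of an $R$-element set by elements of $S$ is constant on the pairs of some six-element subset.

**Proposition 14.** If some profile has $R$ elementary conflicts with disjoint spans, then there is a pump.

*Proof.* Cut the profile just before each span, and label each pair of cuts with the image under $\eta$ of the factor between them. We obtain a factorisation $x\,y_1y_2y_3y_4y_5\,z$ in which each $y_j$ contains a span, and all the $y_j$ have the same image $e$, with $ee=e$. Take an elementary conflict whose span lies in $y_3$.

If it has no pivot, or its pivot lies in $y_2y_3y_4$, then $(xy_1,\ y_2y_3y_4,\ y_5z)$ is a pump.

Otherwise there are cells $c,c'$ of the same colour in $y_3$, and a pivot $d$ in $xy_1$ or $y_5z$, with $[c,d]<[c',d]$. Duplicate $y_3$, and call the copies of these cells $c_1,c_1'$ and $c_2,c_2'$. Each copy compares with $d$ as its original did, because $\eta(y_2y_3)=\eta(y_2)$ and $\eta(y_3y_4)=\eta(y_4)$. In a total preorder, $[c_i,d]<[c'_j,d]$ implies that $c_i$ is strictly below $c'_j$. Hence $[c_1,c_2']=-1$ and $[c_1',c_2]=1$. These pairs have the same type, so $(xy_1y_2,\ y_3y_3,\ y_4y_5z)$ is a pump. ∎

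The last part of the next proof follows the non-uniform method of Cadoli et al. [4], in which one base answers all satisfiability questions of a given length.

**Theorem 15.** For a definable invariant operator $\star$ on total preorders, exactly one of the following holds.

1. $\beta_\star$ is bounded, and $\star$ is iteratively compact.
2. $\beta_\star(N)=\Theta(N)$, and $\star$ is not compact. Unless NP ⊆ P/poly, it is not even compact over $\top$.

Given a formula defining $\star$, it is decidable which case holds.

*Proof.* If no profile has $R$ disjoint spans, then $\beta_\star\le2R-1$ by Proposition 10, and Theorem 12 gives case 1. The existence of $R$ disjoint spans is expressed by an MSO sentence on words, so it is decidable.

Otherwise let $(x,y,z)$ be a pump. In $xy^kz$, every copy of $y$ contains a conflict, so no copy lies inside a block of a uniform partition. Hence $\beta_\star(N)=\Theta(N)$, and $\star$ is not compact by Theorem 12. It remains to treat graphs grounded by $\top$.

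*Changing a comparison by adding cells.* Let $(c,d)$ and $(c',d')$ be the conflict of the pump, where we may assume that $c$ is not after $d$. The letters at $c$ and $c'$ share a colour, so one includes the other. Let $c''$ be the copy, in the second factor of $y^5$, of whichever of $c,c'$ has the larger letter. If $c$ is before $d$, define $d''$ in the same way in the fourth factor. If $c$ and $d$ share a position, they have different colours, and we let $d''$ be the other cell at the position of $c''$.

The value $[c'',d'']$ in $xy^5z$ differs from at least one of $[c,d]$ and $[c',d']$ in $xyz$. By symmetry, assume that it differs from $[c,d]$.

Map the positions of $y$ into those of $y^5$ as follows. The positions of $c$ and $d$ go to those of $c''$ and $d''$. The positions before, between and after them go to their copies in the first, third and fifth factor, respectively. This map $\iota$ is strictly increasing, and $(\iota(i),a)$ is a cell of $y^5$ whenever $(i,a)$ is a cell of $y$.

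*Encoding satisfiability.* Fix $n$, and regard each $s\in\{0,1\}^n$ as a propositional formula, malformed strings being unsatisfiable. Take the following items:

- the cells of $x$ and of $z$;
- the pairs $(s,(\iota(i),a))$, where $(i,a)$ is a cell of $y$;
- the triples $(s,g,\alpha)$, where $g$ is a cell of $y^5$ and $\alpha$ is an assignment satisfying $s$.

Each item has the colour of its cell. Put the cells of $x$ first and those of $z$ last, each ordered by position. Order the other items by $s$ and then by position in $y^5$. Fact 6 gives a chain grounded by $\top$ and an input formula, both of size polynomial in $n$.

An unsatisfiable $s$ contributes the factor $y$ to the profile, and a satisfiable $s$ contributes $y^5$. By the equations of the pump, the factors contributed by other strings do not affect comparisons within the factor of $s$. After the change, the items $(s,c'')$ and $(s,d'')$ thus compare with value $[c,d]$ if $s$ is unsatisfiable, and with the different value $[c'',d'']$ if it is satisfiable. A polynomial-size graph for the result would give a polynomial-size circuit for satisfiability at length $n$. ∎

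Some complexity assumption is to be expected here. An automaton can be run along a profile in polynomial space, so the new ranks are computable in polynomial space. Hence PSPACE ⊆ P/poly would make every definable operator compact over $\top$.

### 4.3 The cost of iterated improvement and contraction

The *inference problem* for $\star$ asks, given a chain grounded by $\top$, inputs $\varphi_1,\dots,\varphi_T$ and a formula $\chi$, whether $\chi$ is believed after the $T$ changes. For the operators of [10], this problem is in $\Delta_2^p$. The operators of Definition 2 can merge exponentially many pairs of levels at once, and we use this to evaluate an exponentially large formula in parallel.

**Theorem 16.** Let $\star$ be one-improvement or lexicographic contraction. The inference problem for $\star$ is PSPACE-complete. Moreover, $\star$ is iteratively compact over $\top$ if and only if PSPACE ⊆ P/poly.

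*Proof.* *Upper bounds.* Given a procedure that compares worlds after $\tau-1$ steps, we can count levels in polynomial space, representing each level or cell by its lexicographically first world. This gives a procedure that compares worlds after $\tau$ steps. The recursion has depth $T$, so final ranks and beliefs are computable in polynomial space. If PSPACE ⊆ P/poly, the digits of the final rank have polynomial-size circuits, and these give a polynomial-size chain.

*The problem to be encoded.* Let $L\in\mathrm{PSPACE}$. We use the standard reduction to quantified Boolean formulas (see [15]) in the following form. In time polynomial in $k$, one can construct an even $D\geq 2$ and a circuit $f$ on $n=k+D$ inputs such that, for all $s\in\{0,1\}^k$,
$$s\in L\iff\forall x_1\exists x_2\cdots\exists x_D\ f(sx_1\cdots x_D)=1 .$$
View the strings of length at most $n$ as vertices of a binary tree, with $v$ at height $n-|v|$. Let $\mathrm{val}(v)=f(v)$ at the leaves, and $\mathrm{val}(v)=\neg(\mathrm{val}(v0)\vee\mathrm{val}(v1))$ elsewhere. Two layers of these gates compute a conjunction of disjunctions, so $\mathrm{val}(s)=1$ iff $s\in L$.

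*One-improvement: the initial order.* Each leaf $v$ has items $a_v\le b_v$, with strict inequality iff $f(v)=1$. Each vertex $v$ of height $g\ge1$ has a *buffer* of items $z_{v,0}<\dots<z_{v,6(g-1)}$, placed strictly between the items of its two subtrees. Explicitly, reading leaves as binary numbers, the keys of $a_v$ and $b_v$ are $6nv$ and $6nv+f(v)$. The key of $z_{v,j}$ is $6nv'+2+j$, where $v'$ is the last leaf below $v0$.

Let $X_v$ be the set of all items of the subtree at $v$, including buffers. Partition $X_v$ into $A_v$ and $B_v$ as follows. At a leaf, $A_v=\{a_v\}$ and $B_v=\{b_v\}$. Elsewhere, $A_v=B_{v1}$ and $B_v=X_v\setminus A_v$. Membership in these sets is decidable in polynomial time.

We perform $D$ rounds of six improvements, and maintain the following invariant after round $h$:

- for each $v$ of height $h$, the set $X_v$ is a union of consecutive levels, each of $A_v$ and $B_v$ lies within one level, and $A_v\le B_v$, strictly iff $\mathrm{val}(v)=1$;
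- the buffers of higher vertices separate these sets strictly, in the original order, and the only change within each buffer is that $z_{v,0},\dots,z_{v,6h}$ have become one level.

This holds for $h=0$.

*The separating buffers.* Number the steps $\tau=1,\dots,6D$, and let $\tau$ belong to round $h$. For each $v$ of height $g>h$, give $z_{v,j}$ colour $1$ iff $j\ge\tau$. This merges $z_{v,\tau}$ into the bottom level of the buffer.

Since $\tau\le6(g-1)$, the bottom level of the buffer has colour $0$ and its top level has colour $1$. Thus everything below the buffer stays strictly below it, and everything above stays strictly above. Each $X_v$ of height $h$ therefore remains a union of consecutive levels, and it undergoes one-improvement as a model in its own right.

*The gates.* Let $v$ have height $h$. At the start of round $h$, its buffer is a single level $Z$, and $X_v$ is ordered as
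$$A_{v0}\le B_{v0}<Z<A_{v1}\le B_{v1}.$$
Write $A=A_{v0}$, $C=B_{v0}\cup Z\cup A_{v1}$ and $B=B_{v1}$. In the six steps, simultaneously for all such $v$, give colour $1$ within $X_v$ to exactly the sets
$$Z\cup A_{v1}\cup B,\qquad A_{v1}\cup B,\qquad C,\qquad C,\qquad A\cup B,\qquad B .$$
The first two steps tie all of $C$. The table gives the order after each step, writing tied sets side by side.

| $\mathrm{val}(v0),\mathrm{val}(v1)$ | step 2 | step 3 | step 4 | step 5 | step 6 |
|---|---|---|---|---|---|
| $0,0$ | $ACB$ | $C<AB$ | $C<AB$ | $ACB$ | $B<AC$ |
| $0,1$ | $AC<B$ | $C<A<B$ | $C<A<B$ | $AC<B$ | $ACB$ |
| $1,0$ | $A<CB$ | $AC<B$ | $C<A<B$ | $AC<B$ | $ACB$ |
| $1,1$ | $A<C<B$ | $AC<B$ | $C<A<B$ | $AC<B$ | $ACB$ |

Since $A_v=B$ and $B_v=A\cup C$, the invariant is restored.

*Reading the answer.* We have $A_v\supseteq A_{v11}$ and $B_v\supseteq B_{v11}$. As $D$ is even, $a_{s1^D}\in A_s$ and $b_{s1^D}\in B_s$. So in the final order, $a_{s1^D}<b_{s1^D}$ iff $s\in L$. By Fact 6, iterative compactness over $\top$ would give polynomial-size circuits for $L$.

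For hardness of inference, fix $s$ inside $f$ and apply the construction with $k=0$. Then $s\in L$ iff $b_{1^D}$ is not minimal at the end. Fact 6 supplies a formula $\chi$ saying that a valuation does not stand for this item, and $\chi$ is believed iff $s\in L$.

*Lexicographic contraction.* We simulate $T$ improvements by $2T+1$ contractions. Let $X$ be the set of items, with keys in $[0,K)$, and let $Y_\tau\subseteq X$ have colour $1$ at step $\tau$. Add $T$ to all keys. For each $0\le\rho\le2T+1$, add a *ruler* of new items $(\rho,j)$, with key $j$, for $0\le j<K+T$.

Ruler $0$ always has colour $0$, and it meets every level. A contraction therefore preserves the rank of every item of colour $0$. It increases no rank, so ruler $0$ continues to meet every level.

For $\rho\ge1$, items of ruler $\rho$ receive colour $1$ only in the $\rho$-th contraction. At that time, $(\rho,j)$ still has rank $j$. This contraction can thus perform either of two tasks.

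- *Lower $Y\subseteq X$*, provided all ranks in $X$ are positive. Give colour $1$ to $Y$ and to all $(\rho,j)$ with $j\ge1$. Ranks in $Y$ drop by one, and the other ranks in $X$ are unchanged.
- *Pack at $o$*, provided all ranks in $X$ are at least $o$. Give colour $1$ to $X$ and to all $(\rho,j)$ with $j<o$. Each item of $X$ gets rank $o$ plus its rank within $X$.

First pack at $T$. Then, for $\tau=1,\dots,T$, lower $Y_\tau$ and pack at $T-\tau$. By induction, the provisos hold, and after the $\tau$-th pair of contractions each item of $X$ has rank $T-\tau$ plus its rank after $\tau$ improvements. At the end, the ranks on $X$ agree exactly with those produced by one-improvement. Both lower bounds therefore carry over by Fact 6. ∎

### 4.4 Beyond total preorders

The models of [18] need not be total. Grounding was introduced there to represent two postulates, which together describe Natural Revision:

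- (FAITH) The minimal worlds after the change are the minimal $\varphi$-worlds before it.
- (CB) Comparisons between worlds that are not minimal $\varphi$-worlds are unchanged.

Natural Revision is compact on total models. The displacement argument has a simple analogue showing that totality is essential for this.

**Proposition 17.** Let $\star$ satisfy FAITH and CB on all preorders, for inputs true at some world. Then a single change of a grounded graph of size $O(n)$ by a propositional symbol can require size $\Omega(2^{n/2})$.

*Proof.* Take the nodes $p_1,\neg p_1,\dots,p_n,\neg p_n,q_1,q_2$, with $q_1\prec q_2$ as the only priority. Worlds that differ on some $p_j$ are incomparable. Each valuation $x$ of the $p_j$ extends to worlds $t_x<v_x<w_x$, satisfying $q_1\wedge q_2$, $q_1\wedge\neg q_2$ and $\neg q_1\wedge q_2$, respectively.

For a set $Z$ of such valuations, ground the graph so that its worlds are all the $v_x$ and $w_x$, together with the $t_x$ for $x\in Z$. Revise by $q_2$. If $x\in Z$, then CB gives $v_x<w_x$. If $x\notin Z$, then FAITH makes $w_x$ minimal. The $2^{2^n}$ choices of $Z$ thus require different pairs $\langle\Phi,\prec\rangle$, and there are only $2^{O(s^2)}$ such pairs of size at most $s$. ∎

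We note that the formula proposed in [18] for the minimal worlds, a disjunction over maximal chains, is correct for chains but not for all graphs. For two incomparable nodes $p$ and $q$ grounded by $\top$, it gives $p\vee q$, whereas the minimal worlds are those satisfying $p\wedge q$. None of our proofs uses it.

## 5 Final Considerations

We have determined which invariant operators on total preorders can be represented on belief bases of polynomial size. Transformations of ungrounded graphs reach only operators with one block. Grounded graphs of polynomial size reach exactly those with polylogarithmically many blocks, and for definable operators this means boundedly many. The dividing line does not run between revision and contraction: natural and moderate contraction are compact, while lexicographic contraction is not. Nor does it follow the strength of a change, since one-improvement moves no world by more than one step.

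Our results have limits. Invariance excludes operators that count worlds or inspect valuations, and we have not considered richer states such as ranking functions. Compactness asserts that a small graph exists, not that it is easy to find. The iterated upper bound relies on shared subformulas. For preorders that are not total, we have a lower bound but no characterisation.

Two questions seem natural for future work. The first is to find the counterpart of the block number for partial preorders. The second is to determine which other operators with linear block number have a PSPACE-complete inference problem.
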